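# The Price of Separating Influence from Susceptibility in Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online influence maximization in the factorized cascade model of Wu et al. (KDD 2019), where each user has an influence factor and a susceptibility factor. We ask what a learner pays for the difference between the two. Call the relative difference between a user's factors her *gap*, and let $\Lambda$ be the total gap of the $n$ users. For a fixed number of seeds and $T\ge n^2$ rounds, we show that the minimax regret is
$$\tilde\Theta\Big(n\sqrt{(1+\min\{\Lambda,n\})\,T}\Big).$$
This holds in every factor dimension and however the gaps are distributed, provided no single user carries most of the total. The algorithm needs to know neither the dimension nor the gaps. The lower bound uses scalar factors and rests on a ratchet effect: a cascade can be almost one-way even when every path is almost exactly as likely as its reversal.

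**Keywords:** online influence maximization; factorization; reciprocity; minimax regret

## 1 Introduction

A viral marketing campaign seeds a few users and relies on the social network to reach the others. Choosing these users is the influence maximization problem [2]. When the activation probabilities are unknown, the marketer must learn them from repeated campaigns, and the cost of learning is measured by regret [4, 5].

Field experiments show that influencing others and being influenced are different traits [3]. Wu et al. [1] built this distinction into online learning. They write the probability that $u$ activates a neighbor $v$ as $\theta_u^{\mathsf T}\beta_v$, with an influence factor $\theta_u$ and a susceptibility factor $\beta_v$ of dimension $d$. Their regret bound depends on $d$, but not on how the two factors of a user are related.

That relation should matter. If $\theta_v=\beta_v$ for everyone, a user who starts large cascades is also caught in the cascades of others, so the learner observes her without seeding her. Separating the factors weakens this free feedback. We therefore ask: *how does the regret grow as influence moves away from susceptibility?*

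Scalar factors suggest that small differences are harmless. The probability that a path from $u$ to $v$ is live, divided by the probability that its reversal is live, telescopes to $\theta_u\beta_v/(\beta_u\theta_v)$. If each user's factors agree to within one percent, every path is reversible to within about two percent, whatever its length.

We show that this intuition fails, and we determine the correct dependence. First, we give an algorithm whose regret is governed by the *sum* of the users' gaps. For a fixed number of seeds, this sum replaces the number of edges in the best earlier bound we know. Second, we prove a matching lower bound. It shows that $n$ users with gap $\epsilon$ cost as much as $\epsilon n$ users with gap one, and that small dimension does not help in the worst case. Third, we show that any constant gap forces regret $\tilde\Omega(n^{3/2}\sqrt T)$ even when all activation probabilities are small. The paper is theoretical and reports no experiments.

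## 2 Related Work

Online influence maximization with edge-level feedback is usually treated as a combinatorial bandit with triggered arms. Wang and Chen [4] estimate each edge separately, Wen et al. [5] use edge features, and Wu et al. [1] learn node factors. Liu et al. [6] sharpen the analysis with variance-aware confidence intervals. Zhuo and Nagarajan [7] recently proved a general theorem for monotone stochastic problems. With the edges as items, it gives regret of order $n\sqrt{|\mathcal E|T}$ up to logarithms and a lower-order term. None of these bounds uses the relation between the two directions of a tie.

The closest work in spirit is that of Carpentier and Valko [8], who exploit the fact that influential nodes are often easily influenced. Their model has one seed and one step of propagation. Their "influential-influenced gap" is the suboptimality of the most influenced nodes, and it enters the regret multiplied by $T$. Khim, Jog and Loh [9] use the exact symmetry of undirected cascades in an adversarial setting. Both lines are related to bandits with side observations [10]. In epidemiology, the mismatch between catching and spreading a disease has been studied on random graphs [11]. One-way flow on undirected networks has also been observed for complex contagions [12].

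We borrow several tools. These are Harris's inequality [13], the freedom to couple the two directions of an edge [14], the amplification of Moore and Shannon [15], the replay of stored observations from queues [16], and the standard change of measure for bandits [17]. To our knowledge, the reversal and counting inequalities (Lemmas 2 and 3), the ratchet in Lemma 4, and the dependence of regret on the total gap are new.

## 3 Method

We first set up the problem, then describe the algorithm, and then compare it with earlier solutions.

### 3.1 Problem Setup

#### 3.1.1 Factorized cascades

The network $G=(\mathcal V,\mathcal E)$ has $n\ge2$ nodes. Ties are mutual, so $(u,v)\in\mathcal E$ implies $(v,u)\in\mathcal E$. Each node has factors $\theta_v,\beta_v\in\mathbb R^d_{\ge0}$. Each directed edge is *live* independently with probability $p_{uv}=\theta_u^{\mathsf T}\beta_v\le1$.

Write $S\to v$ if a live path, possibly empty, leads from $S$ to $v$, and let $R(S)=\{v:S\to v\}$. The spread $f(S)=\mathbb E|R(S)|$ is monotone and submodular [2]. We write $f(U\mid H)=f(U\cup H)-f(H)$.

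**Definition 1 (Gap).** The gap $\epsilon_v$ of node $v$ is the least number such that $|\beta_v-\theta_v|\le\epsilon_v\theta_v$ in every coordinate. It is infinite if no such number exists. Put
$$\Lambda=\sum_v\epsilon_v,\qquad \kappa=1+\min\{\Lambda,n\}.$$

Factorizations are not unique, and our upper bound holds for all of them at once. It uses only the following consequence of the definition. There are $a_v\in[0,1]$ and $b_v\ge0$ such that, with $c_v=a_v+b_v$,
$$p_{vu}\ge\rho_{uv}\,p_{uv},\qquad \rho_{uv}:=\frac{1-a_u}{1+b_v},\qquad \sum_vc_v\le2\kappa. \tag{1}$$
If $\Lambda\le n$, take $a_v=\min\{1,\epsilon_v\}$ and $b_v=\epsilon_v$. Then $p_{vu}\ge(1-a_u)\theta_u^{\mathsf T}\theta_v$ and $p_{uv}\le(1+b_v)\theta_u^{\mathsf T}\theta_v$. Otherwise take $a_v=1$ and $b_v=0$. The second choice works for any probabilities, so signed factors and one-way ties are covered with $\kappa=n+1$.

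#### 3.1.2 Online learning

The learner knows $G$ but not the factors. In round $t$ it chooses a set $S_t$ of $K$ seeds, and the live edges are drawn afresh. It observes the state of every edge leaving an active node. With $f^*=\max_{|S|=K}f(S)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f^*-f(S_t)\big).$$
The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln(nT)$.

### 3.2 A Replay Bandit Solution

Whenever $u$ is active, the learner sees the whole cascade from $u$. This sample is biased, because it is conditioned on $u$ having been reached. We remove the bias by storing observations node by node and reassembling them.

Each time $v$ is active, append the list of its live outgoing edges to a queue at $v$. Let $N_v$ be the current length of this queue.

**Definition 2 (Replay).** To replay a set $A$, place a pointer at the start of every queue and simulate cascades from $A$ one after another. In each cascade, every active node reads its next entry. Stop when a required entry is missing, and discard the unfinished cascade. The queues are left unchanged.

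A rarely observed seed should add uncertainty only in proportion to its marginal contribution. We therefore group seeds by their counts. Let
$$A^j=\{u\in A:N_u\ge2^j\},\qquad \mathcal J(A)=\{j\ge0:A^j\ne A^{j+1}\},\qquad g_j(A)=f(A^j)-f(A^{j+1}).$$
Once all queues are nonempty, $f(A)=\sum_{j\in\mathcal J(A)}g_j(A)$. Let $m_j$ be the number of cascades completed in the replay of $A^j$. Each of them determines $|R(A^j)|-|R(A^{j+1})|$, and we let $\hat g_j$ be the average of these values. With $L=\lceil(K+2)\ln(3nT)\rceil$, define
$$\bar f(A)=\sum_{j\in\mathcal J(A)}\Big(\sqrt{\hat g_j}+\sqrt{nL/m_j}\Big)^2. \tag{2}$$

In round $t$, let $\bar N_v=\sum_{s<t}\mathbb P(S_s\to v)$, where each probability treats $S_s$ as a fixed set.

**Lemma 1 (Confidence bound).** *Let $\xi_j=40KnL/2^j$. With probability at least $1-1/T$, the following hold in every round after the initialization of Algorithm 1. Every node satisfies $\bar N_v\le2.5N_v$, and every $A$ with $|A|\le K$ satisfies*
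$$0\le\bar f(A)-f(A)\le w(A):=4\sum_{j\in\mathcal J(A)}\Big(\sqrt{\xi_j\,g_j(A)}+\xi_j\Big).$$

**Algorithm 1: Influence Maximization with Replay Bandits (IMRB)**

1. **Inputs:** $G$, $K$, $T$.
2. **Initialization:** for each node, play a set containing it $4L$ times and store the feedback.
3. In each remaining round, choose $S_t$ by one of two rules, fixed in advance.
   - *Exact rule:* maximize $\bar f$ over all sets of size $K$.
   - *Greedy rule:* start from $\emptyset$ and, $K$ times, add the new node that maximizes $\bar f$ of the enlarged set.
4. Play $S_t$ and append the feedback to the queues.

The exact rule takes polynomial time for fixed $K$. The greedy rule takes polynomial time for all $K$.

### 3.3 Comparison with Existing Solutions

#### 3.3.1 Total gap versus number of parameters

The table lists leading regret terms for fixed $K$, without logarithms.

| Solution | Leading term |
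|---|---|
| CUCB [4] | $n\lvert\mathcal E\rvert\sqrt T$ |
| IMFB, worst case as stated in [1] | $d\,n^{5/2}\sqrt T$ |
| Zhuo and Nagarajan [7], applied to edges | $n\sqrt{\lvert\mathcal E\rvert T}$ |
| IMRB | $n\sqrt{\kappa T}$, with $1\le\kappa\le n+1$ |

The bound from [7] has no dependence on $K$, so it can be better than ours for large seed budgets.

#### 3.3.2 Shared cascades versus shared factors

IMFB transfers information between edges through their common factors. IMRB never estimates the factors. Its savings come from the fact that, when $\Lambda$ is small, good seeds must often activate one another.

## 4 Regret Analysis

**Theorem 1.** *With the exact rule, IMRB satisfies*
$$\mathrm{Reg}(T)=O\Big(K^{3/2}\,n\sqrt{\kappa T}\,\ln^{5/2}(nT)+K^2n^2\ln^3(nT)\Big).$$
*With the greedy rule, its regret against the benchmark $(1-(1-1/K)^K)f^*$ is $\tilde O(K^{5/2}n\sqrt{\kappa T}+K^4n^2)$.*

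**Proof sketch of Theorem 1.** By Lemma 1, it suffices to bound the total marginal contribution of rarely observed seeds. We split this contribution into two parts. The first comes from nodes joined to the seeds by paths that are live in both directions. The second is charged to the nodes at which reversal fails, in proportion to their gaps. If either part is large in many rounds, the seeds of those rounds must activate each other. They then cannot all be rarely observed.

**Theorem 2.** *Fix $K$, let $n$ be sufficiently large, and let $T\ge n$.*

*(a) Let $2\le r\le n$ and $\epsilon\ge0$. For every learner there is a network with scalar factors in which at most $r$ nodes have nonzero gap, every gap is at most $\epsilon$, and*
$$\mathrm{Reg}(T)=\Omega\Big(n\sqrt{(1+\min\{r\epsilon,n\})\,T}\,\big/\ln n\Big).$$

*(b) Fix $\epsilon,p\in(0,1]$. For every learner there is a network with scalar factors, all gaps at most $\epsilon$ and all activation probabilities at most $p$, on which $\mathrm{Reg}(T)=\Omega(n^{3/2}\sqrt T/\ln n)$.*

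*The constants and the threshold on $n$ depend only on $K$ in (a), and on $K,\epsilon,p$ in (b).*

**Proof sketch of Theorem 2.** Consider a user of susceptibility $1-\epsilon$ with two neighbors on her left and one on her right. Let all other factors be $1$. A cascade from the left has two chances to activate her and fails with probability $\epsilon^2$. A cascade from the right fails with probability $\epsilon$. A chain of about $1/\epsilon$ such users therefore acts as a one-way valve. With $r$ users we can hide about $r\epsilon$ candidate seeds behind separate valves, and the learner must test each candidate separately.

**Corollary 1.** *Fix $K$, and let $d\ge1$, $n$ be sufficiently large, and $T\ge n^2$. Let $\bar\epsilon_1\ge\dots\ge\bar\epsilon_n\ge0$ have sum $\bar\Lambda$ and satisfy $\bar\epsilon_1\le1+\sum_{v\ge2}\bar\epsilon_v$. Over networks with $d$-dimensional factors and $\epsilon_v\le\bar\epsilon_v$ for all $v$, the minimax regret is*
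$$\tilde\Theta\Big(n\sqrt{(1+\min\{\bar\Lambda,n\})\,T}\Big).$$

Complete proofs are in the supplement.

**Analysis of the bounds.** If every user may have gap $\epsilon\le1$, the rate is $n\sqrt{(1+\epsilon n)T}$. Separating the two factors is thus free up to $\epsilon\approx1/n$, and a constant gap is already as costly as an arbitrary directed network.

The definition of the gap treats the two kinds of mismatch differently. A user with $\beta_v\le\theta_v$ contributes at most one to $\Lambda$, even if nobody can influence her. A user who is easily influenced but has little influence contributes about $\beta_v/\theta_v$. The case $r=2$ of Theorem 2(a) shows that two users of the second kind can force regret $\tilde\Omega(n^{3/2}\sqrt T)$.

## 5 Conclusions & Future Work

The worst-case cost of learning a factorized cascade is determined by the total gap between influence and susceptibility, and it does not depend on the factor dimension.

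Our bounds match for fixed $K$ and $T\ge n^2$. We have not determined the optimal dependence on $K$ or the regret at shorter horizons. Theorem 2(a) uses activation probabilities close to one. For probabilities bounded away from one, Theorem 2(b) settles constant gaps, but the rate for vanishing gaps remains open. Finally, the lower bounds choose the graph, so small dimension may still help on particular graphs such as the complete graph.

## References

[1] Q. Wu, Z. Li, H. Wang, W. Chen, H. Wang. Factorization bandits for online influence maximization. KDD 2019. arXiv:1906.03737.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[3] S. Aral, D. Walker. Identifying influential and susceptible members of social networks. Science 337, 2012.

[4] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NIPS 2017.

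[5] Z. Wen, B. Kveton, M. Valko, S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. NIPS 2017.

[6] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS 2022.

[7] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

[8] A. Carpentier, M. Valko. Revealing graph bandits for maximizing local influence. AISTATS 2016.

[9] J. Khim, V. Jog, P.-L. Loh. Adversarial influence maximization. arXiv:1611.00350.

[10] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NIPS 2011.

[11] A. Allard et al. The role of directionality, heterogeneity and correlations in epidemic risk and spread. arXiv:2005.11283.

[12] Emergent directedness in social contagion. arXiv:2510.06012.

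[13] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.

[14] C. McDiarmid. Clutter percolation and random graphs. Mathematical Programming Study 13, 1980.

[15] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. J. Franklin Institute 262, 1956.

[16] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI 2016.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Computing 32, 2002.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

## 6 Supplement

We use two standard facts.

- **Harris's inequality [13].** For independent real random variables, two events that are both increasing, or both decreasing, are nonnegatively correlated.
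- **Chernoff–Hoeffding bound [18].** Let $\hat q$ be the average of $m$ independent $[0,1]$ variables with mean $q$. The tail of $\hat q$ beyond $x$ has probability at most $e^{-m\,\mathrm{kl}(x,q)}$. Since $\mathrm{kl}(x,q)\ge(\sqrt x-\sqrt q)^2$, we get $\mathbb P(|\sqrt{\hat q}-\sqrt q|>\sqrt{L/m})\le2e^{-L}$.

### 6.1 Proof of Theorem 1 and related lemmas

**Proof of Theorem 1.** The initialization costs at most $4n^2L$, and the failure event of Lemma 1 costs at most $n$ in expectation. We work on the event of Lemma 1. Let $J=\lceil\log_2T\rceil+1$, which bounds the number of levels $j$.

For each later round we define a number $w_t\ge0$ and a set of levels $\mathcal J_t$. For each $j\in\mathcal J_t$ we define sets $U,H\subseteq S_t$ such that, with $\gamma_{t,j}=f(U\mid H)$:

1. $1\le|U|\le k$, and $N_u<2^{j+1}$ for all $u\in U$;
2. $f(v\mid H)\le\gamma_{t,j}+w_t$ for all $v$;
3. $w_t\le4\sum_{j\in\mathcal J_t}\big(\sqrt{\lambda\xi_j(\gamma_{t,j}+w_t)}+\lambda\xi_j\big)$.

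Here $(k,\lambda)=(K,1)$ for the exact rule and $(k,\lambda)=(1,K)$ for the greedy rule.

*Exact rule.* Take $w_t=w(S_t)$, $\mathcal J_t=\mathcal J(S_t)$, $H=S_t^{j+1}$ and $U=S_t\setminus H$. Lemma 1 gives $f^*-f(S_t)\le w_t$. Since $|H|<K$, we have $f(v\mid H)\le f^*-f(H)\le\gamma_{t,j}+w_t$. Property 3 follows from $g_j(S_t)\le\gamma_{t,j}$.

*Greedy rule.* Let $A_i=\{u_1,\dots,u_i\}$ be the greedy prefixes, and take $w_t=\max_iw(A_i)$. Lemma 1 gives
$$f(v\mid A_{i-1})\le f(u_i\mid A_{i-1})+w_t\quad\text{for all }v.$$
By submodularity, $f^*-f(A_i)\le(1-1/K)(f^*-f(A_{i-1}))+w_t$. The loss against the stated benchmark is therefore at most $Kw_t$.

Let $A$ be a prefix attaining $w_t$, and put $\mathcal J_t=\mathcal J(A)$. For $j\in\mathcal J_t$, let $u_i$ be the first node with $N_{u_i}<2^{j+1}$. Take $U=\{u_i\}$ and $H=A_{i-1}$. Properties 1 and 2 hold. Since $H\subseteq A^{j+1}$, submodularity gives $g_j(A)\le K(\gamma_{t,j}+w_t)$, and property 3 follows.

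*Summing over rounds.* Call $(t,j)$ *major* if $\gamma_{t,j}\ge\max\{w_t,\lambda\xi_j\}$. A major level contributes at most $10\sqrt{\lambda\xi_j\gamma_{t,j}}$ to the right side of property 3. Any other level contributes at most
$$4\sqrt{2\lambda\xi_jw_t}+8\lambda\xi_j\le\frac{w_t}{2J}+24J\lambda\xi_j.$$
Hence
$$w_t\le20\sum_{j:\,(t,j)\text{ major}}\sqrt{\lambda\xi_j\gamma_{t,j}}+48J\lambda\sum_{j\in\mathcal J_t}\xi_j. \tag{3}$$

A round with $j\in\mathcal J_t$ increments a count that is below $2^{j+1}$, so there are at most $n2^{j+1}$ such rounds. The last term of (3) thus sums to $O(\lambda Kn^2LJ^2)$.

Now fix $j$. In major rounds $n/T\le\gamma_{t,j}\le n$, so these rounds fall into at most $J$ classes of the form $g\le\gamma_{t,j}<2g$. Within a class, $f(v\mid H)\le4g$ for all $v$. Also, each $u\in U$ satisfies
$$\sum_{s\le t}\mathbb P(S_s\to u)=\bar N_u+1\le6\cdot2^j.$$
Lemma 2 below holds for every fixed sequence of sets, so it applies to the realized rounds of each class. Adding the classes gives
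$$\sum_{t:\,(t,j)\text{ major}}\gamma_{t,j}=O(nk2^j\kappa J^2).$$
By Cauchy–Schwarz and $k\lambda=K$, level $j$ contributes $O(KnJ\sqrt{L\kappa T})$ to the first term of (3), summed over $t$. Therefore
$$\sum_tw_t=O\big(KnJ^2\sqrt{L\kappa T}+\lambda Kn^2LJ^2\big).$$
Both claims follow from $L=O(K\ln(nT))$. ∎

**Lemma 2 (Good seeds observe one another).** *Let $g>0$. For $t=1,\dots,m$, let $U_t,H_t\subseteq S_t\subseteq\mathcal V$ be fixed sets with $|U_t|\le k$. Suppose that for every $t$,*
$$f(U_t\mid H_t)\ge g,\qquad \max_vf(v\mid H_t)\le4g,\qquad \max_{u\in U_t}\sum_{s\le t}\mathbb P(S_s\to u)\le N.$$
*Then $mg=O\big(nkN\kappa(1+\ln m)\big)$.*

The proof needs a measure of how reversible a cascade is. Give each path the weight $\prod\rho_{xy}$, taken over its edges $(x,y)$, with $\rho$ as in (1). Let $\sigma_U(v)$ be the largest weight of a live path from $U$ to $v$. It equals $1$ on $U$, and we set it to $0$ outside $R(U)$.

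The following *exploration from $U$* computes $\sigma_U$. First settle the nodes of $U$ with label $1$. Then consider the unqueried edges $(x,y)$ with $x$ settled and $y$ unsettled. Query one that maximizes $\rho_{xy}$ times the label of $x$, breaking ties by a fixed order. If it is live, settle $y$ with that product as its label and with parent $x$. Repeat until no such edge remains.

Since $\rho_{xy}\le1$, this is Dijkstra's algorithm. It produces a forest on $R(U)$ whose labels are $\sigma_U$. It never queries both directions of a tie.

**Lemma 3 (Reversal inequality).** *If $f(v\mid H)\le h$ for all $v$, then every set $U$ satisfies*
$$f(U\mid H)\le\mathbb E\sum_v\sigma_U(v)+2\,\mathbb E\min\Big\{n,\;h\sum_vc_v\sigma_U(v)\Big\}.$$

**Proof of Lemma 2.** Put $h=4g$ and $\ell=1+\ln m$. Since $g>0$, we have $k,N\ge1$. The case $m=1$ follows from $g\le n$, so assume $m\ge2$.

*Step 1: one configuration for all rounds.* Give each tie $\{x,y\}$ an independent uniform variable $\zeta_{xy}=\zeta_{yx}\in[0,1]$. Declare $(x,y)$ live when $\zeta_{xy}\le p_{xy}$. An exploration queries each tie at most once. Hence, for any fixed $U$, the pair $(R(U),\sigma_U)$ has the same law here as in the original model. All expectations in this proof refer to this configuration.

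Call a tie *two-way* if both its directions are live. Call the connected components of the two-way ties *blocks*. Write $\sigma_t=\sigma_{U_t}$, and let $\mathcal F_t$ be the record of the exploration from $U_t$.

Given $\mathcal F_t$, the variables $\zeta$ remain independent. A forest edge $(x,y)$ is then two-way with probability $\min\{1,p_{yx}/p_{xy}\}\ge\rho_{xy}$. So the forest path to $v$ is entirely two-way with conditional probability at least $\sigma_t(v)$. Writing $x_t(B)=\mathbf 1\{B\cap U_t\ne\emptyset\}$ for a block $B$, we obtain
$$\mathbb E\sum_v\sigma_t(v)\le\mathbb E\sum_B|B|\,x_t(B). \tag{4}$$

The event that this path is two-way is decreasing in $\zeta$, and so is the event $S_s\to v$. Together they imply that $S_s$ reaches a node of $U_t$. Harris's inequality therefore gives
$$\sum_{u\in U_t}\mathbb P(S_s\to u\mid\mathcal F_t)\ge\sigma_t(v)\,\mathbb P(S_s\to v\mid\mathcal F_t)\quad\text{for every }v. \tag{5}$$

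Let $X_t(v)=|\{s\le t:S_s\to v\}|$. This number is constant on each block, so we also write $X_t(B)$. By hypothesis,
$$\mathbb E\sum_Bx_t(B)X_t(B)\le\sum_{u\in U_t}\mathbb EX_t(u)\le kN. \tag{6}$$

*Step 2: the first term of Lemma 3.* Let $m_0=\lfloor m/2\rfloor$, and call $B$ *popular* if $X_{m_0}(B)\ge m_0/2$. For $t>m_0$, inequality (6) shows that popular blocks contribute at most $2nkN/m_0$ to the right side of (4). Since $m-m_0\le2m_0$, their total over $t>m_0$ is at most $4nkN$.

If $S_s$ does not reach $B$, then adding any $v\in B$ to $S_s$ gains at least $|B|$ nodes. An unpopular block is missed by more than half of $S_1,\dots,S_{m_0}$. Using $H_s\subseteq S_s$ and submodularity,
$$\mathbb E\sum_{B\text{ unpopular}}|B|^2\le\frac2{m_0}\sum_{s\le m_0}\sum_vf(v\mid S_s)\le2nh.$$
Also $X_t(B)\ge\sum_{s\le t}x_s(B)$, so $(\sum_tx_t(B))^2\le2\sum_tx_t(B)X_t(B)$. Cauchy–Schwarz and (6) now give
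$$\sum_{t>m_0}\mathbb E\sum_v\sigma_t(v)\le4nkN+2\sqrt{nh\,mkN}. \tag{7}$$

*Step 3: the second term of Lemma 3.* Define
$$Z_t=\sum_vc_v\sigma_t(v),\qquad \phi_t(v)=c_v\sigma_t(v)\min\{h/n,\,1/Z_t\},$$
with $1/0=\infty$. The weights $\phi_t(v)$ are determined by $\mathcal F_t$, and their sum is $\min\{n,hZ_t\}/n\le1$. Multiply (5) by $\phi_t(v)$, sum over $v$ and $s\le t$, and take expectations. This gives
$$\mathbb E\sum_v\phi_t(v)\sigma_t(v)X_t(v)\le kN. \tag{8}$$

Fix $v$. In every round with $\phi_t(v)>0$ we have $S_t\to v$. The numbers $X_t(v)$ in these rounds are therefore distinct positive integers, and their reciprocals sum to at most $\ell$. In these rounds, $\phi_t(v)\le(h/n)c_v\sigma_t(v)$ implies
$$\phi_t(v)\le\sqrt{\frac{hc_v}{nX_t(v)}}\;\sqrt{\phi_t(v)\sigma_t(v)X_t(v)}.$$
Apply Cauchy–Schwarz over $t$, $v$ and the configuration. By (1) and (8),
$$\sum_t\mathbb E\min\{n,hZ_t\}=n\,\mathbb E\sum_{t,v}\phi_t(v)\le\sqrt{2nh\kappa\ell\,mkN}. \tag{9}$$

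*Step 4: conclusion.* Sum Lemma 3 over $t>m_0$ and use (7) and (9). With $Q=nkN$,
$$\frac{mg}2\le4Q+4\big(1+\sqrt{2\kappa\ell}\big)\sqrt{mg\,Q}.$$
Solving this quadratic inequality gives $mg=O(Q\kappa\ell)$. ∎

**Proof of Lemma 3.** We work in the original model, with independent directed edges. We first prove the following bound, which does not involve $H$:
$$f(U)\le\mathbb E\sum_v\sigma_U(v)+2\,\mathbb E\min\Big\{n,\sum_vc_vf(v)\sigma_U(v)\Big\}. \tag{10}$$

Explore from $U$ and write $\sigma=\sigma_U$. Let $\nu(v)$ be the size of the subtree rooted at $v$. A forest edge $(x,y)$ satisfies $(1+b_y)\sigma(y)=(1-a_x)\sigma(x)$, that is,
$$\sigma(x)-\sigma(y)=a_x\sigma(x)+b_y\sigma(y).$$
Telescope this identity along the forest path to each node of $R(U)$. The edge $(x,y)$ is counted $\nu(y)$ times, so
$$\Phi:=|R(U)|-\sum_v\sigma(v)=\sum_{(x,y)\text{ in the forest}}\nu(y)\big(a_x\sigma(x)+b_y\sigma(y)\big)\le\sum_{v\in R(U)}c_v\sigma(v)\nu(v).$$

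Let $v_1,v_2,\dots$ be the nodes in the order they are settled. When $v_i$ is settled, no edge leaving $v_i$ or leaving an unsettled node has been queried. Its subtree uses only such edges. Thus the conditional expectation of $\nu(v_i)$ at that moment is at most $f(v_i)$.

Let $Y_i=\sum_{j\le i}c_{v_j}\sigma(v_j)f(v_j)$, which is known at that moment, and let $Y$ be the final value. Since $\Phi\le n$,
$$\Phi\le n\mathbf 1\{Y>n\}+\sum_i\mathbf 1\{Y_i\le n\}\,c_{v_i}\sigma(v_i)\nu(v_i).$$
Taking expectations,
$$\mathbb E\Phi\le n\,\mathbb P(Y>n)+\mathbb E\sum_i\mathbf 1\{Y_i\le n\}(Y_i-Y_{i-1})\le2\,\mathbb E\min\{n,Y\}.$$
This proves (10). The same proof applies to every induced subgraph.

Now condition on $R(H)=D$. This event depends only on edges whose tail is in $D$, so the edges of $G-D$ keep their law. The set $R(U)\setminus D$ is the cascade from $U\setminus D$ in $G-D$. Let $h_v(D)$ be the spread of $v$ in $G-D$, with $h_v(D)=0$ for $v\in D$. Then $\mathbb Eh_v(D)=f(v\mid H)\le h$.

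Apply (10) in $G-D$. Restoring the deleted nodes with freshly drawn edges can only increase the best path weights. Hence, with $\sigma'$ a copy of $\sigma_U$ on $G$ that is independent of $D$,
$$f(U\mid H)\le\mathbb E\sum_v\sigma'(v)+2\,\mathbb E\min\Big\{n,\sum_vc_vh_v(D)\sigma'(v)\Big\}.$$
For fixed $\sigma'$, the minimum is concave and increasing in the numbers $h_v(D)$. Jensen's inequality over $D$ completes the proof. ∎

**Proof of Lemma 1.** Draw in advance, for each node, an infinite queue of independent lists of live outgoing edges. Let its $i$-th activation use the $i$-th entry. This generates the correct law of the interaction. On the infinite queues, the successive cascades in the replay of a fixed set $A$ are independent and have the true law, since each reads only unread entries.

Consider the following statements, for all $A'\subseteq A$ with $|A|\le K$, all nodes $v$, and all $m,t\le T$.

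- (E1) The average $\hat g$ of $|R(A)|-|R(A')|$ over the first $m$ replayed cascades from $A$ satisfies $|\sqrt{\hat g}-\sqrt{f(A)-f(A')}|\le\sqrt{nL/m}$.
- (E2) These $m$ cascades read at most $2m\,\mathbb P(A\to v)+L$ entries at $v$.
- (E3) In round $t$, $N_v\le2\bar N_v+L$ and $\bar N_v\le2N_v+2L$.

Each one-sided inequality fails with probability at most $e^{-L}$. For (E1) this is the Chernoff–Hoeffding bound. For (E2) and (E3), an indicator $I$ with conditional mean $q$ satisfies $\mathbb Ee^{I}\le e^{2q}$ and $\mathbb Ee^{-I}\le e^{-q/2}$ conditionally. Markov's inequality applies to the resulting supermartingales. There are at most $5nT(3n)^K$ inequalities, so all of them hold with probability at least $1-1/T$.

After the initialization $N_v\ge4L$, so (E3) gives $\frac38N_v\le\bar N_v\le2.5N_v$. Harris's inequality gives $\mathbb P(S\to v)\ge\mathbb P(S\to u)\,\mathbb P(u\to v)$ for every $S$. Summing over past rounds, $\bar N_v\ge\bar N_u\,\mathbb P(u\to v)$. Therefore
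$$\mathbb P(A^j\to v)\le\sum_{u\in A^j}\frac{\bar N_v}{\bar N_u}\le\frac{7KN_v}{2^j}.$$
By (E2), the first $\lfloor2^j/(20K)\rfloor$ cascades from $A^j$ read at most $0.7N_v+L\le N_v$ entries at each node $v$. They can thus be completed from the stored data. One cascade can always be completed, so $m_j\ge2^j/(40K)$ and $nL/m_j\le\xi_j$. By (E1), the $j$-th term of (2) lies between $g_j(A)$ and $(\sqrt{g_j(A)}+2\sqrt{\xi_j})^2$. Summing over $j$ proves the lemma. ∎

### 6.2 Proof of Theorem 2 and related lemmas

All factors in this section are scalar. Fix $p\in(0,1]$ and put $\eta=p^2/100$. A node is *plain* if $\theta=\beta=\sqrt p$.

A *$\delta$-valve* is a network with two plain nodes, its entry and its exit. The entry reaches the exit with probability at least $1-\delta$, and the exit reaches the entry with probability at most $\delta$.

A *funnel* is a network with plain inputs $x_1,\dots,x_I$ and a plain output $o$ such that:

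- (F1) the automorphisms that preserve the factors, the output and the set of inputs act transitively on the inputs;
- (F2) $\mathbb P(x_i\to o)\ge1-\eta$ for every $i$;
- (F3) every node $v$ has an index $i(v)$, with $i(x_j)=j$, such that $\sum_{j\ne i(v)}\mathbb P(v\to x_j)\le\eta$.

Lemma 4 below constructs valves. Lemma 5 turns a small funnel with $I\ge I_0$ inputs into a lower bound $\Omega(n\sqrt{IT})$.

**Proof of Theorem 2.** Let $\delta=\eta/(2n)$. For (a), take $p=1$ and
$$I_*=\big\lfloor c\min\{r\epsilon,n\}/\ln^2n\big\rfloor,$$
where $c>0$ is a sufficiently small constant depending on $K$. If $I_*<2I_0$, the claim follows from Lemma 5(b). Otherwise, by Lemma 5(a), it suffices to build a funnel with at least $I_*/2$ inputs and $O(cn)$ nodes. At most $r/2$ of its nodes may be non-plain, and their gaps must be at most $\epsilon$.

*Small gaps, $\epsilon\le200$.* Take $I_*$ identical $\delta$-valves from Lemma 4, with gap parameter $\min\{\epsilon,1/100\}$. Their entries are the inputs, and their exits are merged into the output. Properties (F1) and (F2) are immediate. To reach an input from outside its valve, a cascade must cross that valve backwards. Thus (F3) follows from $I_*\delta\le\eta$. The funnel has $O(I_*\epsilon^{-1}\ln^2n)=O(cr)$ nodes, which meets both size requirements.

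*Large gaps, $\epsilon>200$.* Let $I_2=\min\{\lfloor\epsilon/200\rfloor,I_*\}$ and $I_1=\lfloor I_*/I_2\rfloor$. Form $I_1$ groups of $I_2$ inputs, so there are at least $I_*/2$ inputs. Build each group as follows.

- Join its inputs to one *absorber* with $\beta=1$ and $\theta=1/(200I_2)$. The absorber's gap is below $\epsilon$.
- Join the absorber to $1200I_2$ plain relay nodes.
- If $I_1=1$, join the relays to the output. Otherwise join them to the entry of a $\delta$-valve with gap parameter $1/100$, whose exit is the output.

Property (F1) is clear. An input fails to reach the output with probability at most $e^{-6}+\delta\le\eta$, which gives (F2). Any node reaches at most $1+I_1\delta\le2$ absorbers in expectation. An input can be entered only from its absorber, and an active absorber activates $1/200$ inputs in expectation. This gives (F3).

The funnel has $O(I_*\ln^2n)=O(cn)$ nodes. If $I_1=1$, exactly one is non-plain. Otherwise $I_2\ge\epsilon/400$, and $O(I_1\ln^2n)=O(cr)$ nodes are non-plain. This proves (a).

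For (b), use the small-gap construction with the given $p$. Each valve has $O_{\epsilon,p}(\ln^2n)$ nodes, so the funnel can have $\Omega(n/\ln^2n)$ inputs. All activation probabilities are at most $p$, and Lemma 5(a) gives the claim. ∎

**Lemma 4 (Ratchet).** *Let $0<\epsilon\le1/100$ and $0<\delta\le1/8$. There is a $\delta$-valve in which every node has $\theta=\sqrt p$ and $\beta\in\{\sqrt p,(1-\epsilon)\sqrt p\}$. It has $O(\epsilon^{-1}\ln^2(1/\delta))$ nodes if $p=1$, and $O_{\epsilon,p}(\ln^2(1/\delta))$ nodes in general.*

**Proof of Lemma 4.** A *cell* has five nodes. Its entry is joined to two plain nodes. Both are joined to a node of susceptibility $(1-\epsilon)\sqrt p$, which is joined to the exit. The forward and backward crossing probabilities are
$$\varphi=(1-\epsilon)p^3\big(2-(1-\epsilon)p^2\big),\qquad \varphi'=(1-\epsilon)p^3(2-p^2)<\varphi.$$
In each direction, crossing probabilities multiply under series composition, and failure probabilities multiply under parallel composition.

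If $p=1$, then $\varphi=1-\epsilon^2$ and $\varphi'=1-\epsilon$. A chain of $\lceil3/\epsilon\rceil$ cells is crossed forwards with probability at least $1-4\epsilon$ and backwards with probability at most $e^{-3}$. It is a $1/8$-valve.

For general $p$, choose $l$ with $(\varphi'/\varphi)^l\le1/32$. Put $\lceil3\varphi^{-l}\rceil$ chains of $l$ cells in parallel. The forward probability is at least $1-e^{-3}$, and the backward probability is at most $4(\varphi'/\varphi)^l\le1/8$. This is again a $1/8$-valve.

Finally, amplify as in [15]. Given an $\alpha$-valve, put two copies in series, and then put two such chains in parallel. A crossing probability $x$ becomes $1-(1-x^2)^2$, so the result is a $4\alpha^2$-valve. Starting from $\alpha=1/8$, after $j$ repetitions the error is below $2^{-2^j}$ and the size has grown by a factor of at most $4^j$. Take the least $j$ with $2^j\ge\log_2(1/\delta)$. ∎

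**Lemma 5 (From funnels to regret).** *There are constants $c_0,I_0>0$, depending only on $K$ and $p$, such that the following hold for large $n$ and $T\ge n$.*

*(a) Given a funnel with $I\ge I_0$ inputs and at most $c_0n$ nodes, every learner has regret $\Omega(n\sqrt{IT})$ on some $n$-node network. This network consists of two copies of the funnel and further nodes with $\theta=\beta\le\sqrt p$.*

*(b) Every learner has regret $\Omega(n\sqrt T)$ on some $n$-node network with all gaps zero.*

**Proof of Lemma 5.** Let $M=\lfloor n/(6K)\rfloor$ and $\mu=pM$.

*The instances for (a).* Take two copies of the funnel, with inputs $x_i$ and $y_i$. Attach $M$ plain leaves to each output, and give each leaf the index of its output. Join $x_i$ and $y_i$ to a new node $z_i$ with $\theta=\beta=s_i\sqrt p$. Call this component the *core*. Add $K-1$ plain stars with $3M$ leaves each, and pad with isolated nodes.

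Choose $c_0$ so that the core has at most $\eta\mu$ nodes besides its $2M$ added leaves. For large $n$ we also have $K\le\eta\mu$.

In instance $0$, all $s_i$ equal $1/2$. In instance $i$, only $s_i$ is raised, to $1/2+\Delta$ with $\Delta\le1/4$. Subscripts on $f$ and $\mathbb E$ denote the instance.

*Step 1: raising any $s_i$ improves the optimum.* By (F2),
$$f_0(x_1)\ge(1-\eta)(1+p^2/4)\mu\ge(1+0.23p^2)\mu.$$
By (F3), the node $z_i$ reaches each output with probability at most $(p/2)(1+\eta)$. Thus $f_0(z_i)\le(1+2\eta)\mu$, and a best single seed $v$ of the core is not one of the $z_i$.

Put $i=i(v)$. If $s_i$ were $0$, then by (F3) the seed $v$ would reach the other copy with probability at most $\eta$. Its spread would be at most $(1+3\eta)\mu$, a loss of at least $0.2p^2\mu$.

The node $z_i$ leads to further activations only if exactly one of $x_i,y_i$ is reached without it and the two edges towards the other are live. Hence, as a function of $s_i$,
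$$f(v)=\mathbb P(v\to z_i)+\alpha+\alpha's_i^2$$
for constants $\alpha,\alpha'\ge0$. The first term is nondecreasing and at most $1$. It follows that $\alpha'/4\ge0.2p^2\mu-1\ge0.19p^2\mu$. So $f_i(v)\ge f_0(v)+p^2\mu\Delta/2$. By (F1), applied to both copies at once, every index $i$ has a best single seed with this property.

In instance $0$, a seed set that misses a star has spread at most $(K-2)(3\mu+1)+2\mu+\eta\mu+K$. A seed set that misses the core has spread at most $(K-1)(3\mu+1)+K$. Both are worse than the star centers together with a best single seed of the core, so that choice is optimal. Therefore
$$f_i^*\ge f_0^*+p^2\mu\Delta/2\quad\text{for every }i. \tag{11}$$

*Step 2: a round reveals few of the $z_i$.* Say that a cascade *touches* $i$ if it contains $x_i$, $y_i$ or $z_i$. Let $q_i(S)$ be the probability of this event in instance $0$. The event does not depend on the four directed edges at $z_i$, so it has the same probability in instance $i$. Coupling those four edges gives
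$$f_i(S)\le f_0(S)+4n\Delta\,q_i(S). \tag{12}$$

We claim that $\sum_iq_i(S)\le2K$. It suffices to treat one seed $v$ in the core. Declare its own index touched, where the index of $z_i$ is $i$. Enlarge the cascade by treating $v$, and both $x_j$ and $y_j$ for every touched $j$, as sources.

Explore from these sources one at a time, each within its own copy and among unexplored nodes. Given the past, each exploration is dominated by a fresh cascade in that copy. By (F3), it touches at most $\eta$ new indices in expectation. The total number $W$ of touched indices thus satisfies $\mathbb EW\le1+\eta(1+2\,\mathbb EW)$. Hence $\mathbb EW\le2$, proving the claim.

*Step 3: change of measure.* Let $T_i=\sum_tq_i(S_t)\in[0,T]$, and choose $i$ with $\mathbb E_0T_i\le2KT/I$. Instances $0$ and $i$ differ on four edges, which are observed only when $i$ is touched. Each such observation has divergence at most $8\Delta^2$, because $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. By the chain rule, the two laws of the history have divergence at most $32\Delta^2\,\mathbb E_0T_i$. Pinsker's inequality gives
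$$\mathbb E_iT_i\le\frac{2KT}I+4\Delta T\sqrt{\frac{2KT}I}.$$

Let $\chi=p^2\mu/(32n)$, which is bounded below by a positive constant depending on $K$ and $p$. Choose $I_0\ge2K/\chi$ and $\Delta=(\chi/4)\sqrt{I/(2KT)}\le1/4$. Then $\mathbb E_iT_i\le2\chi T$. By (11) and (12), the regret in instance $i$ is at least
$$16\chi n\Delta T-8\chi n\Delta T=\Omega(n\sqrt{IT}).$$

*Part (b).* Take $p=1$. Keep the stars, and replace the core by two components. Each consists of two plain stars with $M$ leaves, whose centers are joined to a node with $\theta=\beta=s$. For $s\le3/4$ and large $M$, the best single seed of such a component has spread $(M+1)(1+s^2)+s<2M$.

Give one component $s=1/2$ and the other $s=1/2+\Delta$, where $\Delta=1/(16\sqrt T)$. The two possible assignments define two instances. A round has regret at least $M\Delta$ unless it puts one seed in each of the $K-1$ large stars and one in the better component. No seed set does so in both instances.

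The two laws of the history have divergence at most $64\Delta^2T=1/4$, so their total variation distance is below $1/2$. The two regrets therefore sum to at least $M\Delta T/2=\Omega(n\sqrt T)$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1, since $n^2\le n\sqrt T$. For the lower bound, note that
$$\sum_{v\ge2}\bar\epsilon_v\le(\ln n)\max_{r\ge2}r\bar\epsilon_r,\qquad 1+\bar\Lambda\le2\Big(1+\sum_{v\ge2}\bar\epsilon_v\Big).$$
Apply Theorem 2(a) with the maximizing $r$ and $\epsilon=\bar\epsilon_r$. Label the nodes so that those with nonzero gap are among the first $r$. Pad the scalar factors with zeros to dimension $d$, which changes neither the probabilities nor the gaps. ∎
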